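\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{bbm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ind}{\mathbbm{1}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Weights for inverse $M$-matrices, a sharp factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dellacherie, Mart\'inez and San Mart\'in characterized inverse $M$-matrices by a weighted inner product
inequality, whose weight comes from scaling the matrix to a double potential. We show that every weight for
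which the inequality holds is within a factor $4$ of a weight obtained by such a scaling, and that $4$ is
optimal. We also prove a version on $L^p$ of a $\sigma$-finite measure, $1<p<\infty$. A positive operator of
norm less than one, or a positive $C_0$-semigroup with $\|T_t\|\le e^{-\varepsilon t}$ for some $\varepsilon>0$,
is similar to a doubly sub-Markovian one through multiplication by a positive function. The distortion is at most
$p^{1/p}q^{1/q}\le 2$, where $1/p+1/q=1$, and this bound is optimal. Norm one is allowed on countable spaces,
but not in general.
\end{abstract}

\setlength{\parskip}{0.1cm}
{\small\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction and Main Results.}

In this note we determine, up to a sharp universal factor, the weights that can appear in the inner product
characterization of inverse $M$-matrices given by Dellacherie, Mart\'inez and San Mart\'in \cite{DMSM2020}.
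No constant in the answer depends on the size of the matrix, and the answer extends to positive operators and
semigroups on $L^p$. We begin with the terminology of that article.

\begin{definition}
Let $U$ be a nonnegative nonsingular matrix and $M=U^{-1}$. Then $U$ is an {\it inverse $M$-matrix} if
$M_{ij}\le 0$ for $i\ne j$. It is a {\it potential} if in addition $M\ind\ge 0$, and a {\it double potential}
if moreover $M^t\ind\ge 0$.
\end{definition}

Here $\ind$ is the vector of ones. Inequalities, quotients, powers and positive parts of vectors are taken
coordinatewise. A {\it weight} is a vector $w$ with positive entries, and $W$ denotes the corresponding
diagonal matrix.

Theorem 1.1 in \cite{DMSM2020} places the inequality
\begin{equation}
\label{eq:plain}
\langle (Ux-\ind)^+,x\rangle\ge 0\qquad\text{for all } x\in\RR^n
\end{equation}
between two classes: every double potential satisfies it, and every nonnegative nonsingular matrix that satisfies
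it is a potential. Suppose now that $D,E$ are diagonal matrices with positive diagonal and that $DUE$ is a
double potential. Changing variables in \eqref{eq:plain} for $DUE$ gives
\begin{equation}
\label{eq:weighted}
\langle (Ux-h)^+,Wx\rangle\ge 0\qquad\text{for all } x\in\RR^n,
\end{equation}
with $h=D^{-1}\ind$ and $W=DE^{-1}$. This is how Theorem 1.2 in \cite{DMSM2020} treats a general inverse
$M$-matrix, with $D^{-1}$ and $E^{-1}$ formed from the row and column sums of $U$.

\begin{definition}
A weight $w$ is {\it admissible} for $U$ if \eqref{eq:weighted} holds for some positive vector $h$. It is a
{\it quotient weight} if $W=DE^{-1}$ for some $D,E$ as above with $DUE$ a double potential.
\end{definition}

To explain the name, put $h=D^{-1}\ind$ and $g=E^{-1}\ind$. The row and column sums of
$(DUE)^{-1}=E^{-1}MD^{-1}$ are $g_i(Mh)_i$ and $h_i(M^tg)_i$. Hence the quotient weights of an inverse
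$M$-matrix are the vectors
\begin{equation}
\label{eq:quotient}
g/h,\qquad\text{where } h,g>0,\quad Mh\ge 0,\quad M^tg\ge 0,
\end{equation}
that is, the quotients of a coexcessive vector by an excessive one.

We have just seen that quotient weights are admissible. Is a hidden double potential the only reason for
\eqref{eq:weighted} to hold? Taken literally the answer is no, but our first result says that it is yes up to a
factor $4$.

\begin{theorem}
\label{the:four}
Let $U$ be a nonnegative nonsingular matrix with an admissible weight $w$. Then $U$ has a quotient weight $v$ with
$$
w\le v\le 4w.
$$
In particular, if $U$ satisfies \eqref{eq:plain}, there are $D,E$ such that $DUE$ is a double potential and
$\II\le DE^{-1}\le 4\,\II$. The constant $4$ cannot be lowered, even for $n=2$.
\end{theorem}

\begin{example}
For $a\ge 2$ consider
$$
U=\begin{pmatrix}1&2a\\0&a^2\end{pmatrix},\qquad M=\begin{pmatrix}1&-2/a\\0&1/a^2\end{pmatrix}.
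$$
This is a potential and $\langle x,Ux\rangle=(x_1+ax_2)^2$, so it satisfies \eqref{eq:plain} by
Proposition \ref{pro:form} below. Conditions \eqref{eq:quotient} force $h_1/h_2\ge 2/a$ and $g_2/g_1\ge 2a$.
Thus every quotient weight has $v_2/v_1\ge 4$. If we insist on $D=\II$, that is $h=\ind$, then $v_2/v_1\ge 2a$.
So no universal bound is possible with a scaling on the right alone, although $U$ is already a potential.
\end{example}

The next theorem tells how close to constant the weights of an arbitrary inverse $M$-matrix can be. Let
$\gamma(U)$ and $\kappa(U)$ be the infima of $\max_i w_i/\min_i w_i$ over the admissible weights and over the
quotient weights, respectively. Let $s(U)$ be the least constant in the Cauchy--Schwarz inequality
\begin{equation}
\label{eq:CS}
\langle \alpha,U\beta\rangle^2\le s(U)\,\langle\alpha,U\alpha\rangle\,\langle\beta,U\beta\rangle
\qquad\text{for all }\alpha,\beta\ge 0.
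\end{equation}
It is finite because an inverse $M$-matrix has a positive diagonal.

\begin{theorem}
\label{the:constants}
Let $U$ be an inverse $M$-matrix.
\begin{enumerate}[(i)]
\item We have $\gamma(U)\le\kappa(U)\le s(U)\le 4\gamma(U)$.
\item If the numerical range of $U$ lies in the closed sector $|\arg z|\le\varphi$, with $0\le\varphi\le\pi/2$, then
$$
\kappa(U)\le\begin{cases}1/\cos^2\varphi&\text{if }\varphi\le\pi/4,\\ 4\sin^2\varphi&\text{if }\varphi\ge\pi/4.\end{cases}
$$
For each $\varphi$, equality is attained by a matrix of size $2$.
\end{enumerate}
\end{theorem}

Part $(ii)$ joins the symmetric case $\varphi=0$, where \cite{DMSM2020} finds no gap, to the constant $4$ at
$\varphi=\pi/2$.

We turn to operators. Let $(\Omega,m)$ be a $\sigma$-finite measure space, let $1<p<\infty$ and $q=p/(p-1)$, and
write $\langle g,h\rangle=\int gh\,dm$. Put
$$
c_p=p\,q^{p-1}=\frac{p^p}{(p-1)^{p-1}},\qquad\text{so that }\ c_2=4\ \text{ and }\ c_p^{1/p}=p^{1/p}q^{1/q}\le 2.
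$$
Positive operators are extended to nonnegative measurable functions by monotone limits. A {\it comparable pair}
for a positive operator $P$ on $L^p(m)$ consists of two functions $h,g$, finite and positive almost everywhere,
such that
\begin{equation}
\label{eq:pair}
Ph\le h,\qquad P^*g\le g,\qquad h^{p-1}\le g\le c_p\,h^{p-1}.
\end{equation}
Our hypothesis on $P$ is
\begin{equation}
\label{eq:theta}
\langle y^{p-1},Py\rangle\le\theta\,\|y\|_p^p\qquad\text{for all } 0\le y\in L^p(m).
\end{equation}
It holds whenever $\|P\|\le\theta$.

\begin{theorem}
\label{the:Lp}
Let $P$ be a positive operator and $(T_t)_{t\ge0}$ a $C_0$-semigroup of positive operators on $L^p(m)$.
\begin{enumerate}[(i)]
\item If \eqref{eq:theta} holds with $\theta<1$, then $P$ has a comparable pair. Given $f\in L^p(m)$ with $f>0$
a.e., the pair can be chosen so that
$$
f\le h,\qquad \|h\|_p\le\frac{q}{1-\theta}\,\|f-Pf\|_p.
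$$
\item If $\|T_t\|\le e^{-\varepsilon t}$ for some $\varepsilon>0$ and all $t$, then one pair, with $h\in L^p(m)$,
is a comparable pair for all the operators $T_t$.
\item If $\Omega$ is countable, such pairs exist also for $\theta=1$ and for $\varepsilon=0$, with $h$ not
necessarily in $L^p(m)$.
\end{enumerate}
In none of these statements can $c_p$ be lowered, even when $\Omega$ has two points and, in $(i)$, $\|P\|<1$.
\end{theorem}

This is a similarity theorem. Given a comparable pair, put $\rho=hg\,m$ and $Qu=h^{-1}P(hu)$. The first two
conditions in \eqref{eq:pair} say exactly that $Q$ is {\it doubly sub-Markovian}: $Q1\le 1$ and
$\int Qu\,d\rho\le\int u\,d\rho$ for $u\ge0$. The third says exactly that
$$
\|hu\|_{L^p(m)}\le\|u\|_{L^p(\rho)}\le p^{1/p}q^{1/q}\,\|hu\|_{L^p(m)}\qquad\text{for all }u.
$$
So $P$, which is given on a single $L^p$ space, is similar with distortion at most $2$ to an operator that
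contracts $L^r(\rho)$ for every $1\le r\le\infty$. In $(i)$ and $(ii)$ the measure $\rho$ is finite.

Each pair of conditions in \eqref{eq:pair} is easy to meet; the difficulty is to meet all three. For the classical
fact that the vectors \eqref{eq:quotient} give diagonal solutions of the Lyapunov inequality for $M$-matrices, see
\cite{BP}, and for the computation of such scalings see \cite{AJSS}. Ma and R\"ockner \cite{MR} transform
positivity preserving forms by an excessive function, and Han, Ma and Sun \cite{HMS} use an excessive and a
coexcessive function together. There the two functions are chosen independently, so the $L^2$ norms before and after
the transformation need not be equivalent.

The closest results known to us concern changes of density. The converse of the Schur test \cite{Gagliardo} (see
\cite{CLR} for a recent noncommutative version) loses nothing in norm, but it uses different densities on the domain
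and on the range, so it is not a similarity. Weis \cite{Weis}, following Johnson and Jones \cite{JJ}, uses a single
density and makes a positive operator bounded on $L^1$ and $L^\infty$. In our notation this gives $g=h^{p-1}$,
with $Ph\le K\|P\|h$ and $P^*g\le K\|P\|g$ for a constant $K>1$. The same loss occurs in the factorization of
weights \cite{Jones} by the algorithm of Rubio de Francia \cite{CJR}, \cite{Bloom}, and it destroys contractivity.
Theorem \ref{the:Lp} removes $K$. The price is $c_p$, which is paid once for all powers of $P$. We borrow from that
algorithm the idea of alternating between $P$ and $P^*$, but we replace its geometric series by reduced functions.
Finally, Okubo and Ando \cite{OA} proved that a Hilbert space operator of numerical radius at most one is similar to
a contraction with distortion at most $2$. Part $(iii)$ for $p=2$ is an analogue for nonnegative matrices, with a
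diagonal similarity and a doubly sub-Markovian contraction.

\section{Proof of Theorem \ref{the:four} and Theorem \ref{the:constants}.}

We first recall what \eqref{eq:weighted} means for the quadratic form of $U$. The following is a finite dimensional
version of the standard criteria for positivity preserving and semi-Dirichlet forms (see \cite{MR}), and we include
the short proof.

\begin{proposition}
\label{pro:form}
Let $U$ be nonnegative and nonsingular, and let $h,w$ be positive vectors. Then \eqref{eq:weighted} holds iff $U$ is
an inverse $M$-matrix, $Mh\ge0$, and $\langle x,WUx\rangle\ge0$ for all $x\in\RR^n$.
\end{proposition}

\begin{proof}
With $\xi=Ux-h$, inequality \eqref{eq:weighted} reads
$\langle\xi^+,WM\xi\rangle+\langle\xi^+,WMh\rangle\ge0$ for all $\xi$. The two terms are homogeneous of degrees $2$
and $1$, so this holds iff each term is always nonnegative. For the second term this means $Mh\ge0$.

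Suppose the first term is always nonnegative. Taking $\xi=e_i-te_j$ with $i\neq j$ and $t\to\infty$ gives $M_{ij}\le0$.
Adding the inequalities for $\xi$ and $-\xi$ gives $\langle\xi,WM\xi\rangle\ge0$. Conversely, these two properties give
$$
\langle\xi^+,WM\xi\rangle=\langle\xi^+,WM\xi^+\rangle-\langle\xi^+,WM\xi^-\rangle\ge0.
$$
Finally, $\langle\xi,WM\xi\rangle=\langle x,WUx\rangle$ when $\xi=Ux$.
\end{proof}

The main step uses Ville's theorem of the alternative: for a real matrix $B$, either $Bz\ge0$ for some nonzero
$z\ge0$, or $B^tu<0$ in every coordinate for some $u\ge0$.

\begin{lemma}
\label{lem:LP}
Let $U$ be an inverse $M$-matrix and $c\ge s(U)$. There are positive vectors $h,g$ with $Mh\ge0$, $M^tg\ge0$ and
$h\le g\le ch$.
\end{lemma}

\begin{proof}
Apply Ville's theorem to
$$
B=\begin{pmatrix}-U&U^t\\ cU&-U^t\end{pmatrix}.
$$
The second alternative would give $\alpha,\beta\ge0$ with $cU^t\beta<U^t\alpha$ and $U\alpha<U\beta$. Neither vector
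can be zero. Pairing these inequalities with $\beta$ and $\alpha$, respectively, we get
$$
0\le c\,\langle\beta,U\beta\rangle<\langle\alpha,U\beta\rangle,\qquad
0\le\langle\alpha,U\alpha\rangle<\langle\alpha,U\beta\rangle.
$$
Their product contradicts \eqref{eq:CS}.

So there are $\mu,\nu\ge0$, not both zero, such that $h=U\mu$ and $g=U^t\nu$ satisfy $h\le g\le ch$. Then
$Mh\ge0$, $M^tg\ge0$, and $h,g$ have the same nonempty support $S$. If $S$ is the whole index set we are done.
Otherwise, for $i\notin S$,
$$
0\le(Mh)_i=\sum_{j\in S}M_{ij}h_j,\qquad 0\le(M^tg)_i=\sum_{j\in S}M_{ji}g_j.
$$
All the terms are nonpositive, so $M_{ij}=M_{ji}=0$ for $i\notin S$, $j\in S$. Thus $M$ and $U$ are block diagonal.
The block of $U$ indexed by the complement of $S$ is an inverse $M$-matrix that satisfies \eqref{eq:CS} with constant
$c$. Induction on $n$ supplies positive values of $h,g$ on that block.
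\end{proof}

\begin{proof}(Theorem \ref{the:four})
By Proposition \ref{pro:form}, $V=WU$ is an inverse $M$-matrix and $V+V^t$ is positive semidefinite. Since $V$ is
nonnegative, for $\alpha,\beta\ge0$ we have
\begin{equation}
\label{eq:V}
\langle\alpha,V\beta\rangle^2\le\langle\alpha,(V+V^t)\beta\rangle^2
\le4\,\langle\alpha,V\alpha\rangle\,\langle\beta,V\beta\rangle.
\end{equation}
Lemma \ref{lem:LP} applied to $V$ gives positive vectors $h',g$ with $MW^{-1}h'\ge0$, $W^{-1}M^tg\ge0$ and
$h'\le g\le4h'$. Put $h=h'/w$. Then $v=g/h$ is a quotient weight and $w\le v\le4w$. Optimality follows from the
Example in Section 1.
\end{proof}

\begin{proof}(Theorem \ref{the:constants})

\noindent$(i)$ Quotient weights are admissible, so $\gamma\le\kappa$. Lemma \ref{lem:LP} gives $\kappa\le s$.
Now let $w$ be admissible, normalized so that $\ind\le w\le c\ind$. Using \eqref{eq:V} with $W^{-1}\alpha$ in place of
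$\alpha$, and then the nonnegativity of $U$, we obtain
$$
\langle\alpha,U\beta\rangle^2\le4\,\langle\alpha,UW^{-1}\alpha\rangle\,\langle W\beta,U\beta\rangle
\le4c\,\langle\alpha,U\alpha\rangle\,\langle\beta,U\beta\rangle.
$$
Hence $s\le4\gamma$.

\noindent$(ii)$ If $\varphi=0$, then $U$ is symmetric and positive definite, so $s(U)=\kappa(U)=1$. Assume
$\varphi>0$. Take $\alpha,\beta\ge0$ with $\langle\alpha,U\alpha\rangle=\langle\beta,U\beta\rangle=1$, and put
$$
K=\begin{pmatrix}1&a\\b&1\end{pmatrix},\qquad a=\langle\alpha,U\beta\rangle\ge0,\quad b=\langle\beta,U\alpha\rangle\ge0.
$$
The numerical range of $K$ also lies in the sector. This property of $K$ is equivalent to the Hermitian parts of
$e^{\pm i(\pi/2-\varphi)}K$ being positive semidefinite, that is, to
\begin{equation}
\label{eq:sector}
a^2+b^2-2ab\cos2\varphi\le4\sin^2\varphi.
\end{equation}
If $\varphi\ge\pi/4$, the left side is at least $a^2$, so $a^2\le4\sin^2\varphi$. If $\varphi\le\pi/4$, we write it as
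$(b-a\cos2\varphi)^2+a^2\sin^22\varphi$ and get $a^2\le1/\cos^2\varphi$. These are bounds for $s(U)$, and by $(i)$ for
$\kappa(U)$.

For equality take $U=K$, with $(a,b)=(2\sin\varphi,0)$ in the first case and
$(a,b)=(1,\cos2\varphi)/\cos\varphi$ in the second. Then \eqref{eq:sector} holds, and $ab<1$, so $K$ is an inverse
$M$-matrix. Conditions \eqref{eq:quotient} force $h_1\ge ah_2$ and $g_2\ge ag_1$, whence $\kappa(K)\ge a^2$.
\end{proof}

\section{Proof of Theorem \ref{the:Lp}.}

For $p\ne2$ the set of comparable pairs is not convex in general, and we replace duality by a monotone construction.
In the next two lemmas $P$ satisfies \eqref{eq:theta} with $\theta<1$, and $M=\II-P$. Relations between functions hold
almost everywhere. We start with the classical reduced function of Potential Theory.

\begin{lemma}
\label{lem:red}
For $0\le\psi\in L^p$ there is a least function $z=R\psi\in L^p$ with $z\ge\psi$ and $z\ge Pz$. It is nondecreasing in
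$\psi$, and
$$
z=\max(\psi,Pz),\qquad\|z\|_p\le\|\psi\|_p/(1-\theta).
$$
The same holds for $P^*$ on $L^q$, where we write $\widehat R$ instead of $R$.
\end{lemma}

\begin{proof}
The sequence $z_0=\psi$, $z_{k+1}=\max(\psi,Pz_k)$ increases, and it lies below every function with the two required
properties. From $z_k\le z_{k+1}\le\psi+Pz_k$ and \eqref{eq:theta} we get
$\|z_k\|_p^p\le\|z_k\|_p^{p-1}\|\psi\|_p+\theta\|z_k\|_p^p$. So $(z_k)$ converges in $L^p$, and its limit has the stated
properties. The substitution $y=z^{q-1}$ shows that $P^*$ satisfies \eqref{eq:theta} on $L^q$.
\end{proof}

The following estimate is the core of the proof, and it is where the value of $c_p$ enters.

\begin{lemma}
\label{lem:key}
Let $h\in L^p$ and $g\in L^q$ satisfy $h>0$, $g\ge h^{p-1}$ and $\mu:=Mh\ge0$. Put
$$
A=\{g=h^{p-1}\},\qquad B=\{g\ge c_ph^{p-1}\},
$$
and assume that $\nu:=M^*g$ vanishes outside $A$. Then
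$$
(1-\theta)\,\|h\|_p\le q\,\|\mu\,\ind_{\Omega\setminus B}\|_p.
$$
\end{lemma}

\begin{proof}
The sets $A,B$ are disjoint because $c_p>1$. Let $N=\Omega\setminus(A\cup B)$. The sequence $u_0=0$,
$u_{k+1}=h\ind_A+\ind_NPu_k$ increases, and it stays below $h$ since $Ph\le h$. Its limit $u$ satisfies
$$
0\le u\le h,\qquad u=h\ \text{on }A,\qquad u=0\ \text{on }B,\qquad Mu=0\ \text{on }N.
$$
We test \eqref{eq:theta} on $y=qh-(q-1)u\ge h$. Since $y=h$ wherever $\nu\ne0$,
$$
\langle g,My\rangle=\langle\nu,y\rangle=\langle\nu,h\rangle=\langle g,\mu\rangle.
$$
Therefore
$$
(1-\theta)\|y\|_p^p\le\langle y^{p-1},My\rangle=\int F\,dm,\qquad\text{where }\ F=g\mu+(y^{p-1}-g)\,My.
$$
We bound $F$ on each of the three sets.
\begin{itemize}
\item On $A$ we have $y^{p-1}=g$, so $F=y^{p-1}\mu$.
\item On $N$ we have $My=q\mu$, so $F=qy^{p-1}\mu-(q-1)g\mu\le qy^{p-1}\mu$.
\item On $B$ we have $y^{p-1}=q^{p-1}h^{p-1}\le g/p$, that is, $y^{p-1}-g\le-g/q$. Also
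$My=q\mu+(q-1)Pu\ge q\mu\ge0$. Hence $F\le g\mu-g\mu=0$.
\end{itemize}
By H\"older's inequality, $(1-\theta)\|y\|_p^p\le q\|y\|_p^{p-1}\|\mu\ind_{\Omega\setminus B}\|_p$. The result follows
because $\|h\|_p\le\|y\|_p$.
\end{proof}

\begin{proof}(Theorem \ref{the:Lp})

\noindent$(i)$ Fix $f>0$ in $L^p$; such functions exist since $m$ is $\sigma$-finite. Note that $q-1=1/(p-1)$. Starting
from $g_0=0$, define for $k\ge1$
$$
h_k=R\Big(\max\big(f,(g_{k-1}/c_p)^{q-1}\big)\Big),\qquad g_k=\widehat R\big(h_k^{p-1}\big).
$$
By induction both sequences increase. Since $g_k=\max(h_k^{p-1},P^*g_k)$, the pair $h_k,g_k$ satisfies the hypotheses
of Lemma \ref{lem:key}. Let $B_k$ be the corresponding set $B$. Outside $B_k$ we have
$$
h_k>(g_k/c_p)^{q-1}\ge(g_{k-1}/c_p)^{q-1},
$$
and so $h_k=\max(f,Ph_k)$ there. At such a point either $Mh_k=0$, or $h_k=f$ and then $Mh_k=f-Ph_k\le Mf$.
Thus $0\le Mh_k\le|Mf|$ outside $B_k$, and the two lemmas give
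$$
\|h_k\|_p\le\frac{q\,\|Mf\|_p}{1-\theta},\qquad\|g_k\|_q\le\frac{\|h_k\|_p^{p-1}}{1-\theta}.
$$
Consequently $h_k\uparrow h$ in $L^p$ and $g_k\uparrow g$ in $L^q$. In the limit,
$$
Ph\le h,\qquad P^*g\le g,\qquad g\ge h^{p-1},\qquad h\ge\max\big(f,(g/c_p)^{q-1}\big),
$$
which proves $(i)$.

We record that this pair is the least one above $f$. Indeed, if $h',g'$ is a comparable pair with $f\le h'\in L^p$, then
$h_k\le h'$ and $g_k\le g'$ for all $k$, by induction.

\noindent$(ii)$ Let $-L$ be the generator. For $\lambda>0$ put
$$
G_\lambda=(\lambda+L)^{-1}=\int_0^\infty e^{-\lambda t}T_t\,dt,\qquad P_\lambda=\lambda G_\lambda.
$$
Then $P_\lambda$ is positive and $\|P_\lambda\|\le\lambda/(\lambda+\varepsilon)$. Take $f=G_1f_0$ with $0<f_0\in L^p$.
This function is in the domain of $L$. It is positive a.e., because for any set $S$ of finite positive measure the function
$t\mapsto\langle\ind_S,T_tf_0\rangle$ is continuous, nonnegative and positive at $0$.

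Let $h_\lambda,g_\lambda$ be the least comparable pair for $P_\lambda$ above $f$. Since $f-P_\lambda f=G_\lambda Lf$,
part $(i)$ with $1-\theta=\varepsilon/(\lambda+\varepsilon)$ gives
$$
\|h_\lambda\|_p\le q\,\|Lf\|_p/\varepsilon.
$$
This bound does not depend on $\lambda$, and $g_\lambda\le c_ph_\lambda^{p-1}$ is then bounded in $L^q$.

For $\lambda<\lambda'$, the resolvent equation gives the norm convergent expansion
$$
P_\lambda=\sum_{j\ge0}\frac{\lambda}{\lambda'}\Big(1-\frac{\lambda}{\lambda'}\Big)^jP_{\lambda'}^{\,j+1},
$$
whose coefficients are positive and add up to one. So $h_{\lambda'},g_{\lambda'}$ is a comparable pair for $P_\lambda$.
By minimality, $h_\lambda\le h_{\lambda'}$ and $g_\lambda\le g_{\lambda'}$. As $\lambda\uparrow\infty$ the pairs therefore
converge in norm to a pair $h,g$, which is a comparable pair for every $P_\lambda$. Finally, $T_t$ is the strong limit of
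$P_{k/t}^{\,k}$ as $k\to\infty$. Hence $T_th\le h$, and $\langle g,T_ty\rangle\le\langle g,y\rangle$ for $y\ge0$, that is,
$T_t^*g\le g$.

\noindent$(iii)$ We may assume that every point has positive mass. Operators are then given by nonnegative matrices, with
$P^*_{ji}=m_iP_{ij}/m_j$. For $k\ge2$ let $h_k,g_k$ be a comparable pair for $(1-1/k)P$ or, in the case of a semigroup, for
all the operators $e^{-t/k}T_t$.

Join $i$ and $j$ by an undirected edge if $P_{ij}>0$, respectively if $(T_t)_{ij}>0$ for some $t$. Multiplying $h_k$ by a
constant $a>0$ and $g_k$ by $a^{p-1}$ on one connected component preserves \eqref{eq:pair}. So we may assume that $h_k=1$ at a
fixed base point of each component.

If the entry $(i,j)$ is positive, there is $\delta>0$, independent of $k$, with $h_k(i)\ge\delta h_k(j)$ and
$g_k(j)\ge\delta g_k(i)$. The second inequality implies $c_ph_k(j)^{p-1}\ge\delta h_k(i)^{p-1}$. Thus the ratio of the values
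of $h_k$ at the ends of any edge stays in a compact subset of $(0,\infty)$. The same is then true of $h_k(i)$ and $g_k(i)$ for
each $i$. A subsequence converges pointwise to finite positive functions $h,g$, and Fatou's lemma gives \eqref{eq:pair}.

\noindent{\it Optimality.} On two points with the counting measure let
$$
J=\begin{pmatrix}0&a\\0&0\end{pmatrix},\qquad a=c_p^{1/p}=p^{1/p}q^{1/q}.
$$
By Young's inequality, $(q^{1/q}y_1^{p-1})(p^{1/p}y_2)\le y_1^p+y_2^p$ for $y\ge0$, so $J$ satisfies \eqref{eq:theta} with
$\theta=1$. For $\varepsilon\ge0$ consider the positive semigroup
$$
T_t=e^{t(J-(1+\varepsilon)\II)}=e^{-(1+\varepsilon)t}(\II+tJ).
$$
Differentiating $\|T_ty\|_p^p$ for $y\ge0$ shows that $\|T_t\|\le e^{-\varepsilon t}$. Suppose that $T_th\le h$ and $T_t^*g\le g$
for some $t>0$ and some positive $h,g$. Then
$$
h_1\ge bh_2,\qquad g_2\ge bg_1,\qquad\text{where }\ b=\frac{at}{e^{(1+\varepsilon)t}-1}.
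$$
It follows that $g_2/h_2^{p-1}\ge b^p\,g_1/h_1^{p-1}$. Since $b^p\to c_p$ as $t,\varepsilon\downarrow0$, no smaller constant works
in $(i)$, $(ii)$ or $(iii)$.
\end{proof}

\section{Some complements}

Theorem \ref{the:Lp} $(iii)$ also covers singular matrices. Suppose that $M$ has nonpositive off-diagonal entries and that
$\langle y^{p-1},My\rangle\ge0$ for all $y\ge0$. Taking $P=\II-M/k$ with $k$ large, we get positive vectors with $Mh\ge0$,
$M^tg\ge0$ and $h^{p-1}\le g\le c_ph^{p-1}$. For $p=2$ this gives a second proof of Theorem \ref{the:four}.

On a general space, the strict inequality in Theorem \ref{the:Lp} $(i)$ cannot be dropped.

\begin{proposition}
For $1<p<\infty$ there is a positive isometry $P$ of $L^p[0,1]$ such that no finite, a.e.\ positive function satisfies $Ph\le h$.
\end{proposition}

\begin{proof}
Ornstein \cite{Ornstein} constructed a conservative, invertible, nonsingular transformation $\tau$ of $[0,1]$ with no
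$\sigma$-finite invariant measure equivalent to Lebesgue measure $m$. Let $\omega=d(m\circ\tau)/dm$ and
$Py=\omega^{1/p}\,(y\circ\tau)$. Let $\Lambda u=\omega\,(u\circ\tau)$ be the corresponding operator on $L^1$.

If $Ph\le h$, then $d=h^p-\Lambda h^p\ge0$ and $\sum_k\Lambda^kd\le h^p<\infty$. For a conservative operator this series takes
only the values $0$ and $\infty$ (see \cite{Krengel}, Chapter 3), so $d=0$. Then $h^pm$ is an equivalent $\sigma$-finite invariant
measure, which is a contradiction.
\end{proof}

The restriction is harmless for inequalities that pass to the limit. For instance, let $P$ be a positive contraction of $L^p$.
Apply the Hopf--Dunford--Schwartz maximal inequality to the doubly sub-Markovian operator similar to $\theta P$, and let
$\theta\uparrow1$. This recovers Akcoglu's maximal ergodic inequality \cite{Akcoglu}, with its constant multiplied by at most $2$.
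A different proof without dilations, which keeps the constant, was given recently in \cite{GHR}.

Finally, Theorem \ref{the:four} transfers results on double potentials to all matrices that satisfy \eqref{eq:plain}. We illustrate
this with the Hadamard powers $U^{(r)}=(U_{ij}^r)$. It is proved in \cite{DMSM2009} (see also \cite{DMSMbook}) that if $U$ is a
potential and $r\ge1$, then $U^{(r)}$ is a potential. The same is then true for double potentials. Inequality \eqref{eq:plain} itself
is not preserved, but its failure is bounded independently of the size of the matrix.

\begin{proposition}
Let $U$ be a nonnegative nonsingular matrix that satisfies \eqref{eq:plain}, and let $r\ge1$. Then $U^{(r)}$ has an admissible weight
$w$ with $\ind\le w\le4^r\ind$, and in the Euclidean operator norm
$$
\big\|\exp\big(-t\,(U^{(r)})^{-1}\big)\big\|\le2^r\qquad\text{for all }t\ge0.
$$
There is such a matrix $U$ of size $2$ with $\gamma(U^{(r)})=4^{r-1}$ for all $r\ge1$.
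\end{proposition}

\begin{proof}
Take $D,E$ as in Theorem \ref{the:four}. Then $D^rU^{(r)}E^r=(DUE)^{(r)}$ is a double potential, so $W=(DE^{-1})^r$ gives the required
weight. By Proposition \ref{pro:form}, the semigroup contracts the norm $\langle y,Wy\rangle^{1/2}$, and this norm is within a factor
$2^r$ of the Euclidean one.

For the last assertion take $a=2$ in the Example. By Proposition \ref{pro:form}, a weight $w$ is admissible for $U^{(r)}$ iff
$w_1x_1^2+4^rw_1x_1x_2+4^rw_2x_2^2\ge0$ for all $x$, that is, iff $w_2\ge4^{r-1}w_1$.
\end{proof}

\end{document}
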